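# Exactly Which Progress Functions Prove Almost-Sure Termination?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rule of McIver, Morgan, Kaminski and Katoen proves almost-sure termination from a non-negative super-martingale that, at value $v$, decreases by at least $d(v)$ with probability at least $p(v)$. It requires $p$ and $d$ to be antitone. We determine exactly how far that requirement can be weakened, for loops with discrete probabilistic choice and arbitrary demonic choice.

Call $v_0,v_1,\dots$ a *descent* if $d(v_i)\le v_i$ and $v_{i+1}\le v_i-d(v_i)$ throughout. The rule is sound for positive functions $p,d$ if and only if every descent is finite and, below each bound, the products of $p$ along descents stay away from zero. Every sound pair reduces, by a change of scale independent of the program, to one in which $d\cdot p/(1-p)$ has a positive antitone lower bound. So does every sound rule that lets the variant's expected value rise, provided the permitted rises have locally bounded sums along descents.

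The resulting rule is strictly stronger than the original, but incomplete. We give a family of almost-surely terminating loops with a real input for which one application of it covers all inputs exactly when a certain series converges. The original rule does this for no member of the family.

## 1 Introduction

This paper is about the limits of a proof rule for *almost-sure termination* (AST), the property that a probabilistic loop stops with probability one. The rule, due to McIver, Morgan, Kaminski and Katoen [2018], asks for a non-negative real *variant* whose expected value no iteration can increase. It also asks for *progress*: from value $v$, the variant must fall by at least $d(v)$ with probability at least $p(v)$.

Some restriction on $p$ and $d$ is needed. The walk

$$\mathtt{while}\ (x>0)\ \{\ x:=x-1\ \ {}_{1/3}\!\oplus\ \ x:=x+1\ \}$$

is not AST, yet it has a martingale with values below 2 that makes progress with $p(v)=1/3$ and $d(v)=2-v$ [McIver et al. 2018, §8.2]. The rule excludes this by requiring $p,d$ to be positive and *antitone* (non-increasing) on all positive reals.

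That requirement is sufficient, but it is not necessary, and the true boundary is delicate. Take $d(v)=(2-v)^2$ for $1\le v<2$, and use the constants $p=1/2$, $d=1$ outside that interval. As we shall see,

$$p(v)=1-\tfrac12(2-v)\ \text{ is unsound,}\qquad\text{but}\qquad p(v)=1-\tfrac12(2-v)^2\ \text{ is sound.}$$

This raises three questions. **(A)** Which pairs $p,d$ are sound? **(B)** Does the strongest sound version of the rule have a simple form? **(C)** What does that version gain, and what does it still miss?

**Our contribution** is to settle (A) and (B), and to give a sharp example for (C).

- **(A)** We give a necessary and sufficient condition for soundness, assuming no monotonicity, continuity or measurability (Thm. 4.1).
- **(B)** We show that every sound pair is subsumed by an *odds pair*, in which descents are finite and $d\,p/(1-p)$ has a positive antitone lower bound. Letting the variant drift upwards adds no power, as long as the allowances have locally bounded sums along descents (Thm. 5.3).
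- **(C)** We exhibit loops with a real input that stall with probabilities $q(n)$. No antitone pair covers all their inputs in one application, and some sound pair does so exactly when $\sum q(n)<\infty$ (Thm. 6.1).

Majumdar and Sathiyanarayana [2025] showed the antitone rule to be complete from a fixed initial state, for finitely branching programs over the rationals. Our gains in proving power therefore lie outside that setting. Questions (A) and (B) concern the rule itself, and for (A) we know of only sufficient conditions and individual counter-examples in earlier work.

## 2 Overview

Informally, the criterion is this:

> Imagine a run in which every iteration makes progress. A pair $p,d$ is sound just when no such run can last forever, and the probability that $p$ guarantees for such a run cannot be made arbitrarily small while its starting value stays bounded.

Sufficiency is a zero-one law. Necessity is less expected, because the criterion ignores the super-martingale condition. That condition forces the variant to converge, which one might hope would compensate for weaker progress. It never does: we confine each counter-example near a single value, where moving upwards is almost free.

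Section 3 fixes the model. Section 4 proves the criterion, and §5 derives the strongest form of the rule. Section 6 gives case studies. Sections 7 and 8 discuss related work and limitations.

## 3 Preliminaries

### 3.1 Loops

A *loop* has a state space $\Sigma$, a guard $G\subseteq\Sigma$, and for each $\sigma\in G$ a non-empty set $D(\sigma)$ of discrete probability distributions on $\Sigma$. At each iteration a *demon*, who knows the history, picks $\Delta\in D(\sigma)$, and the next state is drawn from $\Delta$. The loop is *AST from* $\sigma$ if, under every demon, it leaves $G$ with probability one.

This model includes pGCL loops with AST bodies [McIver and Morgan 2005]. We write $C\ {}_{s}\!\oplus C'$ for the program that runs $C$ with probability $s$ and otherwise runs $C'$. Once the demon and the initial state are fixed, only countably many finite histories occur, so no measurability questions arise.

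We use two standard facts [Williams 1991]. A non-negative super-martingale $V_n$ has $\sup_n V_n<\infty$ almost surely. And by *Lévy's zero-one law*, the conditional probability of an event of the run, given the first $n$ steps, converges almost surely to that event's indicator.

### 3.2 Variants and Sound Pairs

A *pair* consists of any two functions $p:\mathbb R_{>0}\to(0,1]$ and $d:\mathbb R_{>0}\to\mathbb R_{>0}$. Write $v^-=v-d(v)$.

**Definition 3.1 (Variants and soundness).** A function $V:\Sigma\to\mathbb R_{\ge0}$ is a *$(p,d)$-variant on* $I\subseteq\Sigma$ if for all $\sigma\in G\cap I$ and $\Delta\in D(\sigma)$, with $v=V(\sigma)$:

- (i) *invariance:* $\Delta(I)=1$;
- (ii) *positivity:* $v>0$;
- (iii) *progress:* $\Delta(V\le v^-)\ge p(v)$;
- (iv) *super-martingale:* $\mathbb E_\Delta V\le v$.

The pair is *sound* if every loop with a $(p,d)$-variant on a set $I$ is AST from every state of $I$.

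An iteration from value $v$ *makes progress* if it ends with $V\le v^-$.

**Theorem 3.2 (Existing rule; McIver and Morgan [2016], McIver et al. [2018, Thm. 4.1]).** *Antitone pairs are sound.*

The 2018 paper states the four conditions in weakest pre-expectation form. We change only the side condition on $p,d$, so that form of the conditions can still be used on program text. Our proofs do not depend on Thm. 3.2.

## 4 An Exact Criterion for Soundness

### 4.1 Descents and Obstructions

Fix a pair. Call $v>0$ *admissible* if $v^-\ge0$. By (iii), a variant takes only admissible values on $G\cap I$. For admissible $u,v$ write $u\prec v$ when $u\le v^-$. This relation is transitive and implies $u<v$.

A *descent* is a finite or infinite sequence $v_0\succ v_1\succ\cdots$ of admissible values. It is *below* $H$ if all its terms are at most $H$. Its *weight* is $\prod p(v_i)$, and its *risk* is $\sum(1-p(v_i))$. For $H\ge0$ put

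$$e(H)=\inf\{\text{weights of finite descents below }H\},$$

where the empty descent has weight 1. The function $e$ is antitone.

An *obstruction* is a sequence of admissible values of one of three kinds:

- **(O1)** an infinite descent;
- **(O2)** a bounded sequence with $p(v_n)\to0$;
- **(O3)** a bounded *ladder* $u_0\prec u_1\prec\cdots$ with $\sum(1-p(u_n))=\infty$.

### 4.2 Statement and Informal Explanation

**Theorem 4.1 (Soundness criterion).** *For any pair $p,d$ the following are equivalent.*

- *(a) The pair is sound.*
- *(b) It is sound for non-demonic loops over one integer variable, with at most three outcomes per iteration.*
- *(c) It has no obstruction.*
- *(d) Every descent is finite, and $e(H)>0$ for every $H$.*

The obstructions are three ways to avoid termination. In (O1) the loop makes progress forever. In (O2) progress becomes so unlikely that it may never happen. In (O3) progress is interrupted often enough that the loop can keep jumping back up a ladder of finite height.

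### 4.3 Rigorous Proof of Thm. 4.1

Clearly (a) implies (b). Step A below shows that (d) implies (a). Step B turns each obstruction into a diverging loop, so that (b) implies (c). Step C uses compactness to show that (c) implies (d). We begin with a lemma that does not use (iv).

**Lemma 4.2.** *Suppose every descent is finite and $V$ satisfies (i)–(iii). Start from $\sigma\in G\cap I$, under any demon. With probability at least $e(V(\sigma))$, the loop terminates and every iteration until then makes progress.*

*Proof.* We use well-founded induction on $v=V(\sigma)$ along $\prec$. The first iteration makes progress with probability at least $p(v)$. It has then either terminated, or reached $\sigma'\in G\cap I$ with $V(\sigma')\prec v$. From $\sigma'$ the event has probability at least $e(V(\sigma'))\ge e(v^-)$.

The probability from $\sigma$ is thus at least $p(v)e(v^-)$. That is at least $e(v)$, since prefixing $v$ to a descent below $v^-$ gives a descent below $v$. ∎

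**A.** *The criterion implies soundness.*

Fix a demon and an initial state in $I$. Let $V_n$ be the variant after $n$ iterations, frozen at termination. By (iv), $H^*=\sup_n V_n$ is almost surely finite. By Lem. 4.2, the conditional probability of termination given the first $n$ steps is at least $e(V_n)\ge e(H^*)>0$, for every $n$. It therefore does not tend to 0, and by Lévy's law termination is almost sure.

**B.** *Each obstruction gives a loop that has a variant but is not AST.*

The states are the integers $n\ge-1$, the guard is $n\ge0$, and $V(-1)=0$. Moving to $-1$ always makes progress, because admissible values have $v^-\ge0$.

*Case (O1).* Take $V(n)=v_n$ and the body $n:=n+1$.

*Case (O2).* Pass to a monotone subsequence with $p(v_n)\le2^{-n-1}$. Take $V(n)=v_n$ and the body

$$n:=n+1\ \ {}_{s_n}\!\oplus\ \ n:=-1,\qquad\text{where } s_n=(1-p(v_n))\min\{1,\,v_n/v_{n+1}\}.$$

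Condition (iii) holds since $1-s_n\ge p(v_n)$, and (iv) holds since $s_nv_{n+1}\le v_n$. From 0 the loop diverges with probability $\prod s_n$. This is positive, because $\prod(1-p(v_n))>0$ and the product of the minima is either $1$ or $v_0/\lim v_n$.

*Case (O3).* Put $V(n)=u_n$, $p_n=p(u_n)$ and $c=\sup u_n$. For each $n$ choose first $m(n)>n$ and then $J(n)\ge m(n)$ so that

$$\frac{u_{m(n)}}{c}\ge1-2^{-n-3}\qquad\text{and}\qquad\prod_{i=m(n)}^{J(n)}p_i\le2^{-n-3}.$$

The second choice is possible because $\sum(1-p_i)$ diverges. The body is

$$n:=n-1\ \ {}_{p_n}\!\oplus\ \ \big(\,n:=J(n)\ \ {}_{u_n/c}\!\oplus\ \ n:=-1\,\big).$$

The decrement makes progress, which gives (iii). The expected new value is at most $p_nu_n+(1-p_n)(u_n/c)\,c=u_n$, which gives (iv).

Start at $J(n)$. With probability at least $1-2^{-n-3}$, the right-hand branch is first taken at some $k\ge m(n)$. With conditional probability at least $1-2^{-n-3}$, it then leads to $J(k)$. So such a round, of at least one iteration, leads from $J(n)$ to some $J(k)$ with $k>n$, except with probability at most $2^{-n-2}$.

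Now start at $J(0)$. Round $j=0,1,\dots$ begins at some $J(n)$ with $n\ge j$. Hence all rounds succeed, and the loop diverges, with probability at least $1-\sum_j2^{-j-2}=1/2$.

**C.** *If there is no obstruction, the criterion holds.*

Descents are finite, as there is no (O1). Suppose that $e(H)=0$. We will construct an (O3).

As there is no (O2), we have $p\ge\varepsilon$ on the admissible values up to $H$, for some $\varepsilon>0$. There $-\ln p\le(1-p)/\varepsilon$, so descents below $H$ have unbounded risk.

For $A\subseteq\mathbb R$, let $M(A)$ be the supremum of the risks of descents contained in $A$. Subsequences of descents are descents, so $M(A\cup A')\le M(A)+M(A')$. By compactness, some $c\in[0,H]$ has $M=\infty$ on each of its neighbourhoods.

We claim that

$$\text{for some }\eta>0,\text{ every admissible }v\in(c,c+\eta)\text{ has }v^-\le c.\tag{1}$$

Otherwise we could choose $v_0$ with $v_0^->c$, then $v_1\in(c,v_0^-)$ with $v_1^->c$, and so on, giving an infinite descent.

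By (1), a descent has at most two terms in $[c,c+\eta)$. The unbounded risk therefore lies to the left of $c$: we have $M((t,c))=\infty$ for every $t<c$.

Build a ladder in stages, starting from any admissible value less than $c$. If its top so far is $t<c$, choose a descent $w_0\succ\cdots\succ w_m$ in $(t,c)$ with risk at least 2. Then $m\ge1$ and $t<w_m\le w_{m-1}^-$. So we may append $w_{m-1},\dots,w_0$ to the ladder, which adds at least 1 to its sum of $1-p$. Repeating this forever gives an (O3), a contradiction. ∎

## 5 The Strongest Form of the Rule

### 5.1 Odds Pairs

Condition (d) quantifies over all descents. The following special case is easier to check, and turns out to lose nothing.

**Definition 5.1 (Odds pair).** A pair is an *odds pair* if every descent is finite and, for some antitone $g:\mathbb R_{>0}\to\mathbb R_{>0}$,

$$p(v)\,d(v)\ \ge\ (1-p(v))\,g(v)\qquad\text{for all }v>0.$$

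The quantity $d\,p/(1-p)$ is the gain in a fair bet that loses $d$ with probability $p$. So an odds pair bounds the gain from below, and lets the stake $d$ become small where $p$ is close to 1.

Finiteness of descents is also a local condition. It is equivalent to (1) holding at every $c\ge0$: one direction was shown above, and an infinite descent violates (1) at its limit.

**Lemma 5.2.** *Antitone pairs are odds pairs, and odds pairs are sound.*

*Proof.* Along any descent below $H$ we have $\sum d(v_i)\le H$. For an antitone pair such a descent therefore has at most $H/d(H)$ terms, and we can take $g=p\cdot d$.

For an odds pair and $v\le H$ we have $1/p(v)\le1+d(v)/g(H)\le\exp(d(v)/g(H))$. Hence $e(H)\ge\exp(-H/g(H))>0$, and Thm. 4.1 applies. ∎

### 5.2 Statement of the Reduction

We now weaken the super-martingale condition as well. Given an *allowance* $b:\mathbb R_{>0}\to[0,\infty]$, define *$(p,d,b)$-variants* and *sound triples* as in Def. 3.1, but with (iv) replaced by

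$$\mathbb E_\Delta V\le v+b(v).$$

Call $b$ *modest* if, for each $H$, the sums $\sum b(v_i)$ along finite descents below $H$ are bounded. The allowance $b=0$ is always modest. If $d$ is antitone, so is every $b$ that is bounded on bounded sets.

**Theorem 5.3 (Reduction to odds pairs).** *Let $(p,d,b)$ be sound, with $b$ modest. There are a strictly increasing $\varphi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ and an odds pair $(p',d')$, depending only on the triple, with the following property. Whenever $V$ is a $(p,d,b)$-variant of a loop on $I$, then $\varphi\circ V$ is a $(p',d')$-variant of that loop on $I$.*

*If $p,d$ are antitone, then $p',d'$ can be chosen antitone.*

With $b=0$, this says that no sound side condition on $p,d$ proves more loops than Def. 5.1 does.

### 5.3 Rigorous Proof of Thm. 5.3

We construct $\varphi$ from a one-player game on the reals. Step A bounds the cost of playing below $H$. Step B uses that bound to stretch the scale where progress can fail. Step C supplies an unbounded term, and Step D assembles the parts.

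Every $(p,d)$-variant is a $(p,d,b)$-variant. So $(p,d)$ is sound, and satisfies Thm. 4.1(d).

Call a discrete distribution $\nu$ on $\mathbb R_{\ge0}$ *legal at* an admissible $v$ if $\nu[0,v^-]\ge p(v)$ and its mean is at most $v+b(v)$. In *position* $t\ge0$, the player either stops or moves. A move consists of an admissible *level* $v\le t$ and a distribution $\nu$ legal at $v$, from which the next position is drawn. A strategy from $t$ can be imitated from any $t'\ge t$, so all the value functions below are non-decreasing in $t$.

Each strategy defines a non-demonic loop. Its states are the histories, and its guard says that the strategy moves. The level chosen, or 0 on stopping, is a $(p,d,b)$-variant of this loop, because levels never exceed positions. Thus **every strategy stops almost surely**, and Lem. 4.2 applies to it. Write $v_0,v_1,\dots$ for the levels played.

**A.** *If $f\ge0$ has sum at most $M$ along every descent below $H$, then every strategy satisfies*

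$$\mathbb E\sum_{n:\,v_n\le H}f(v_n)\ \le\ M/e(H).\tag{2}$$

Group the moves of level at most $H$ into *attempts*. An attempt begins at any such move that is not already part of one. It continues for as long as each level is $\prec$ its predecessor.

An attempt is a descent below $H$, so it contributes at most $M$. Given the history at its start, it is the last attempt with probability at least $e(H)$, by Lem. 4.2. The expected number of attempts is therefore at most $1/e(H)$.

**B.** *A bounded function pays for the risk.*

For $H=1,2,\dots$ let $R_H(t)$ be the supremum, over strategies from $t$, of the left side of (2) with $f=1-p$. Since $1-p\le-\ln p$, we may take $M=-\ln e(H)$. So $K_H=\sup_tR_H(t)$ is finite. Put $a_H=2^{-H}/(1+K_H)$, and define

$$R=\sum_Ha_HR_H,\qquad a(v)=\sum_{H\ge v}a_H,\qquad s(t)=\sum_Ha_H\frac{\min\{t,H\}}{H}.$$

Then $R$ and $s$ are bounded, $s$ is strictly increasing, and $a$ is positive and antitone.

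Let $\nu$ be legal at $v$. From position $v$ the player can play $(v,\nu)$ and then continue almost optimally. So $R_H(v)\ge\mathbb E_\nu R_H$, with an extra $1-p(v)$ on the right when $v\le H$. Summing over $H$ gives

$$\mathbb E_\nu R\ \le\ R(v)-a(v)(1-p(v)).\tag{3}$$

Also $s\le s(v)$ on $[0,v^-]$, and $s\le s(v)+a(v)$ everywhere. Hence

$$\mathbb E_\nu s\ \le\ s(v)+a(v)(1-p(v)).\tag{4}$$

**C.** *There is a finite, non-decreasing, unbounded $W\ge0$ with $\mathbb E_\nu W\le W(v)$ whenever $\nu$ is legal at $v$.*

If $b=0$, take $W(t)=t$. In general, let $F_H(t)$ be the supremum, over strategies from $t$, of the probability that some position (the first included) exceeds $H$. As in Step B, we have $\mathbb E_\nu F_H\le F_H(v)$. As $H\to\infty$ the functions $F_H$ decrease to a limit $F$. We show that $F=0$.

Fix $t\le H$ and a strategy from $t$. Let $X_n$ be the $n$th position, taken as 0 after the strategy has stopped. Let $\tau$ be the first $n$ with $X_n>H$. Before $\tau$, a move has level $v_n\le X_n\le H$, and raises the expected position by at most $b(v_n)$.

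By modesty and (2), it follows that $\mathbb E X_{\min\{\tau,n\}}\le C$ for a constant $C$ independent of $n$ and of the strategy. Hence $\Pr(\tau<\infty,\ X_\tau>L)\le C/L$ for every $L>0$. Splitting the play at $\tau$, we obtain for $H'\ge H$

$$F_{H'}(t)\ \le\ F_H(t)\,F_{H'}(L)+C/L.$$

Let $H'$, then $L$, then $H$ tend to infinity. The result is $F(t)\le F(t)\cdot\sup F$.

So if $F\ne0$ then $\sup F=1$, and we can choose $t_0<t_1<\cdots$ with $F(t_k)>1-2^{-k-2}$. From any position at least $t_k$, the player can imitate a strategy from $t_k$ that exceeds $t_{k+1}$ with probability more than $1-2^{-k-2}$. Doing so takes at least one move. Concatenating these strategies gives one that, with probability at least $1/2$, never stops. This contradiction shows that $F=0$.

Now choose $H_j$ with $F_{H_j}(j)\le2^{-j}$, and put $W=\sum_{j\ge1}F_{H_j}$. This is finite at $t$, because its terms with $j\ge t$ are at most $2^{-j}$. It is unbounded, because each term equals 1 for large $t$.

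**D.** *The change of scale is $\varphi=W+R+s$.*

This function is strictly increasing and unbounded, and is positive on positive arguments. By (3), (4) and Step C,

$$\mathbb E_\nu\varphi\le\varphi(v)\qquad\text{whenever $\nu$ is legal at $v$}.\tag{5}$$

The point mass at $v^-$ is legal at $v$, so (3) also gives

$$\varphi(v)-\varphi(v^-)\ \ge\ a(v)(1-p(v)).\tag{6}$$

For admissible $v$, put $p'(\varphi(v))=p(v)$ and $d'(\varphi(v))=\varphi(v)-\varphi(v^-)$. Make every other $w>0$ inadmissible by putting $p'(w)=1$ and $d'(w)=w+1$.

Descents of the new pair are $\varphi$-images of descents of the old, so they are finite. Let $h(w)$ be the least positive integer $H$ with $\varphi(H)\ge w$, and put $g(w)=e(h(w))\,a(h(w))$. This is positive and antitone. If $w=\varphi(v)$ with $v$ admissible, then $v\le h(w)$ and so $p(v)a(v)\ge g(w)$. By (6), $(p',d')$ is therefore an odds pair.

Let $V$ be a $(p,d,b)$-variant on $I$. For $\sigma\in G\cap I$, the law of $V$ under each $\Delta\in D(\sigma)$ is legal at $V(\sigma)$. So $\varphi\circ V$ satisfies (iv) by (5), and it satisfies (i)–(iii) by construction.

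Finally, suppose $p,d$ are antitone. For admissible $v$ and integer $H\ge v$ we have

$$p'(\varphi(v))\ge p(H)\qquad\text{and}\qquad d'(\varphi(v))\ge s(v)-s(v^-)\ge a_H\,d(H)/H.$$

Thus $p',d'$ have positive infima on every interval $(0,w]$. Replacing them by those infima makes them antitone, and only weakens (iii). ∎

### 5.4 What the Antitone Condition Captures

The *lazy version* of a loop replaces its body $\mathit{Com}$ by $\mathit{Com}\ {}_{1/2}\!\oplus\mathtt{skip}$. The original rule turns out to be exactly the part of the strongest rule that survives this change.

**Corollary 5.4.** *A loop has a variant on $I$ for some antitone pair if and only if its lazy version has a variant on $I$ for some sound pair.*

*Proof.* For "only if", halve $p$. For "if", Thm. 5.3 lets us assume an odds pair. Since $\mathtt{skip}$ makes no progress, every value $v$ taken on $G\cap I$ has $p(v)\le1/2$, and hence $d(v)\ge g(v)$. It also has $p(v)\ge e(v)$. Removing the $\mathtt{skip}$ preserves (i)–(iv), so the same function is a variant of the original loop for the antitone pair $(e,g)$. ∎

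## 6 Case Studies

### 6.1 A Decrease that Vanishes at a Point

Let $\alpha\ge0$ and $\gamma>0$. For $1\le v<2$ put $z=2-v$ and

$$p(v)=1-z^\alpha/2,\qquad d(v)=z^\gamma.$$

Elsewhere put $p=1/2$ and $d=1$. *This pair is sound exactly when $\alpha>\max\{0,\gamma-1\}$.* The examples of §1 have $\gamma=2$ and $\alpha=1,2$.

Here descents are finite and $p\ge1/2$, and a descent below $H$ has at most $H$ terms outside $[1,2)$. So by Thm. 4.1, soundness is equivalent to a bound on the risks of descents in $[1,2)$.

Such a descent has at most $1+2^{k(\gamma-1)}$ terms with $z\in(2^{-k},2^{1-k}]$, and each has risk at most $2^{(1-k)\alpha}$. The total over $k\ge1$ is finite when $\alpha>\max\{0,\gamma-1\}$.

Conversely, start from a small $z_0$ and put $z_{i+1}=z_i+z_i^\gamma$ for as long as $z_i\le1$. If $\alpha=0$, the risk is half the length, which is unbounded as $z_0\to0$. If $\alpha\le\gamma-1$, twice the risk is at least

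$$\sum_i z_i^{\gamma-1}=\sum_i\frac{z_{i+1}-z_i}{z_i}\ \ge\ \ln\frac1{z_0},$$

which is again unbounded.

### 6.2 Certain Progress

When $p=1$ everywhere, the criterion says just that $\prec$ is well-founded. So the strongest rule contains Floyd's [1967] method for all countable ordinals.

Indeed, suppose that a rank $\rho$, with values in a countable ordinal, certainly decreases on each iteration. Choose positive summable weights $w_\beta$ and put $V=\sum_{\beta\le\rho}w_\beta$. Let $d$ be $w_\rho$ at that value, and make all other values inadmissible. Then $V$ is a variant, and descents correspond to decreasing sequences of ordinals.

### 6.3 The Euclidean Walker

*Description of the loop.* Fix $r\in[1/2,1)$ and stalling probabilities $q(n)\in[0,1)$ for $n\ge2$. The state is a real $x>0$ and a natural number $y$.

$$
\begin{array}{l}
\mathtt{while}\ (y>0)\ \{\\
\quad\mathtt{if}\ (x>1)\ \{\ \mathtt{skip}\ \ {}_{q(\lceil x\rceil)}\!\oplus\ \ x:=x-1\ \}\\
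\quad\mathtt{else}\ \{\ x:=1/x;\ \ (\,y:=y-1\ \ {}_{r}\!\oplus\ \ y:=y+1\,)\ \}\\
\}
\end{array}
$$

Between the steps of a random walk on $y$, the loop counts down one digit of the continued fraction of $x$. Each countdown ends almost surely, and the walk has no upward bias. So the loop is AST from every state.

**Theorem 6.1 (A threshold for provability).** *For the Euclidean walker:*

- *(a) Let $V:\Sigma\to\mathbb R_{\ge0}$ satisfy (iv) at all states with $y\ge Y$, for some $Y\ge1$. Then some set $\{V\le H\}$ contains states with $y>0$ and arbitrarily large $x$. In particular, no antitone pair has a variant on $I=\Sigma$.*
- *(b) Some sound pair has a variant on $I=\Sigma$ if and only if $\sum q(n)<\infty$.*
- *(c) If $\sum q(n)=\infty$, then for any countable family of sound pairs there is a state such that no pair in the family has a variant on any invariant containing that state.*

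Thus $q(n)=1/n^2$ is within reach of the strongest rule, and $q(n)=1/n$ is not.

*Proof that a variant exists when $\sum q(n)<\infty$.* Let $h_y=\sum_{j=1}^y1/j$ and $n=\lceil x\rceil$, and put

$$V(x,y)=h_y+\delta_y\Big(1-\frac1n\Big),\qquad\text{where }\delta_y=\frac1{2(y+1)(y+2)}.$$

Since $\delta_y<h_{y+1}-h_y$, these values increase strictly with $(y,n)$ in lexicographic order. For $y\ge1$, define $p,d$ at the value belonging to $(y,n)$ by

$$p=1-q(n),\ \ d=\frac{\delta_y}{n(n-1)}\quad\text{if }n\ge2;\qquad\quad p=\frac12,\ \ d=\frac1{2y}\quad\text{if }n=1.$$

Make all other values inadmissible.

For $n\ge2$, conditions (iii) and (iv) are immediate. For $n=1$ we have $V=h_y$, and the two successors have values at most $h_{y-1}+\delta_{y-1}$ and $h_{y+1}+\delta_{y-1}$. The first of these is at most $h_y-1/(2y)$, which gives (iii). Since $r\ge1/2$, the expected value is at most

$$\frac{h_{y-1}+h_{y+1}}2+\delta_{y-1}\ =\ h_y-\frac1{2y(y+1)}+\delta_{y-1}\ =\ h_y,$$

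which gives (iv).

Descents decrease lexicographically, so they are finite. If $h_N\ge H$, a descent below $H$ has $1\le y\le N$ throughout and visits each $(y,n)$ at most once. Its weight is thus at least $\big(\frac12\prod_{n\ge2}(1-q(n))\big)^N>0$. By Thm. 4.1 the pair is sound. ∎

*Proof of the non-existence claims.* We bound $V$ from above using (iv), and from below using (iii).

Put $\lambda=1/(1-r)$. At a state with $x>1$, condition (iv) gives $V(x-1,y)\le V(x,y)$. At a state with $x\le1$, it gives $V(1/x,y+1)\le\lambda V(x,y)$.

Given positive integers $n_0,n_1,\dots$, let $x_k$ be the continued fraction $[n_k;n_{k+1},\dots]$. Then $n_k<x_k<n_k+1$ and $x_{k+1}=1/(x_k-n_k)$. So each state $(x_k,Y+k)$ is reachable from $(x_0,Y)$ through states with $y\ge Y$, and

$$V(x_k,Y+k)\ \le\ \lambda^k\,V(x_0,Y).\tag{7}$$

Next let $V$ be a variant on $I$, and let $(x,y)\in G\cap I$ with $\lceil x\rceil=n+1$. During the countdown only the decrement can make progress. Hence

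$$V(x,y),\,V(x-1,y),\,\dots,\,V(x-n+1,y)\ \text{ is a descent of weight at most } Q_n=\prod_{j=2}^{n+1}(1-q(j)).\tag{8}$$

For (a), suppose the first claim fails. Then $V(x,y)\to\infty$ as $x\to\infty$, for each $y>0$. Choose $n_k$ so that $V(x,Y+k)\ge k\lambda^k$ for all $x\ge n_k$. Now (7) gives $V(x_0,Y)\ge k$ for every $k$, which is impossible. For an antitone pair, (8) would give $n\le H/d(H)$ wherever $V\le H$ and $y>0$, contradicting what we have just shown.

For (c), let $e_i$ be the function $e$ of the $i$th pair. It is positive by Thm. 4.1. Since $Q_n\to0$, we can choose $n_k$ with $Q_{n_k}<e_i(k\lambda^k)$ for all $i\le k$.

Suppose $V$ were a variant for the $i$th pair on an invariant containing $(x_0,1)$. By (8) we would have $V(x_k,1+k)>k\lambda^k$ for all $k\ge i$, contradicting (7). This proves (c). Applied to a single pair, it also gives the remaining half of (b). ∎

*Lexicographic variants.* McIver et al. [2018, §5.6] leave open whether lexicographic variants add power. Take $r=2/3$ and $q=1/2$, and consider $(3y,\,2x)$. When $x\le1$, the first component falls by 1 in expectation. When $x>1$ it is unchanged, and the second component falls by 1 in expectation.

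This is an affine lexicographic ranking super-martingale [Agrawal et al. 2018], valid on all states. Yet by Thms. 6.1 and 5.3, no sound pair has a variant on all states, even with a sound modest allowance. So when one certificate must cover all real inputs, lexicographic variants do add power.

## 7 Review of Related Work

**McIver and Morgan [2016]** introduced parametric progress, and **McIver et al. [2018]** proved the rule within the logic of pGCL. These are the closest works. The first observes that any condition giving a uniform chance of escape from each bounded range would serve in place of progress. Step A of §4.3 follows that observation and the zero-one laws of **Hart, Sharir and Pnueli [1983]**. McIver and Morgan's "captured spline" and biased walk are the prototypes of (O2) and (O3). Each refutes a particular pair, whereas Thm. 4.1 refutes every pair outside the criterion.

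**Lamperti [1960]** proved recurrence for processes with a small upward drift by changing scale. McIver and Morgan [2016, §5] also change scale, to relate their rule to a strict super-martingale rule. **Kenyon-Roberts and Ong [2021]** develop an antitone rule of that strict kind for higher-order programs. Theorem 5.3 is a converse to the method of changing scale: for modest allowances, soundness alone guarantees that a suitable scale exists.

**Mertens, Samuel-Cahn and Zamir [1978]** built unbounded super-martingales as sums of escape probabilities, and **Majumdar and Sathiyanarayana [2025]** extended that construction to demonic programs. The last paragraph of Step C in §5.3 is their construction. Our game is not finitely branching, which is why $F=0$ needs its own argument.

Majumdar and Sathiyanarayana also give a rule that uses a super-martingale $V$ and a separate variant. **Labbadi, Majumdar, Sathiyanarayana and Soudjani [2026]** extend it to general Markov processes, and exempt the set $\{V=0\}$ from (iv). Both rules are complete from a fixed initial state.

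The premises of both rules bound the length of the shortest path to termination on each set $\{V\le H\}$. For the Euclidean walker that length is at least $\max\{y,x-1\}$ when $y>0$. So the exempt set has bounded $y$, and Thm. 6.1(a) shows that neither rule has a certificate valid on all states. An odds pair does have one when $\sum q(n)<\infty$. The diagonal choice of digits in that proof is the classical argument that $\mathbb N^{\mathbb N}$ is not a countable union of compact sets.

## 8 Theoretical Issues, Limitations and Caveats

### 8.1 What Does the Super-Martingale Condition Contribute?

Step A of §4.3 uses (iv) only to make $\sup_nV_n$ finite, and all three counter-examples in Step B have bounded variants. So a pair is sound exactly when conditions (i)–(iii) alone imply AST for all *bounded* $V$. Condition (iv) removes the need for an upper bound on the variant, but it permits no weakening of progress.

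### 8.2 One Certificate, or One for Each Input?

Parts (a) and (b) of Thm. 6.1 concern a single application of the rule to all inputs. They do not exclude a separate proof for each real input, with $p,d$ depending on that input. Part (c) shows that, when $\sum q(n)=\infty$, such proofs must use uncountably many different pairs.

### 8.3 Modesty Cannot Be Dropped

Take $p=1/2$ and $d=1$, with $b(1)=\infty$ and $b=0$ elsewhere. This triple is sound. While $V>1$ the ordinary rule applies, so the loop almost surely terminates or reaches $V=1$. From there it terminates at once with probability at least $1/2$.

Now consider this loop over $\mathbb N$, where $x:\in\mathbb N$ is a demonic choice:

$$\mathtt{while}\ (x>0)\ \{\ \mathtt{if}\ (x>1)\ \{x:=x-1\ {}_{1/2}\!\oplus\mathtt{skip}\}\ \mathtt{else}\ \{x:=0\ {}_{1/2}\!\oplus\ x:\in\mathbb N\}\ \}.$$

The triple proves it AST with $V=x$. But a variant for a pair would have $V(n)\le2V(1)$ for all $n$. It would thus give descents below $2V(1)$ of weight at most $2^{1-n}$, so by Thm. 4.1 the pair would be unsound.

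Theorem 5.3 therefore fails for unrestricted allowances, and we have not classified those. Nor do we treat continuous distributions, or rules that strengthen (iv) in exchange for weaker progress.

## 9 Conclusion

For loops with discrete probabilistic choice and arbitrary demonic choice, the parametric variant rule is sound exactly when its progress functions avoid three obstructions. Its strongest form keeps descents finite and places an antitone lower bound on $d\,p/(1-p)$. That form contains both the original rule and Floyd's method for countable ordinals, and it absorbs every sound modest allowance. The Euclidean walker shows that it is a strict improvement, and that some loops need a different kind of certificate if all their inputs are to be covered at once.
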